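# Multi-Robot Coverage with Private Estimates: A Parity Law for Centroidal Voronoi Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coverage control for a team in which every robot keeps its own estimate of the sensory function. We ask whether the team still has a place to stop, that is, a configuration in which each robot is at the centroid of its Voronoi cell according to its own estimate. For a convex environment in $\mathbb R^d$ with the distance cost, the answer is decided by the parity of $d$. If $d$ is odd, such a configuration exists for every team size and all estimates. If $d$ is even, every convex environment carries two arbitrarily close estimates for which two robots have no such configuration. The same law holds for every power $p\ge1$ of the distance other than $p=2$. For $p=2$, we show that two robots can always stop, and we give a Lyapunov function for their Lloyd iteration. Finally, we transfer the even-dimensional obstruction to graph environments.

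## I. Introduction

Robots that learn from noisy measurements collect different data and arrive at different beliefs. Removing these differences costs communication. It is therefore useful to know which team tasks require a common belief.

In the *coverage problem* [2], a team divides an environment into cells and places one robot in each, so as to serve a demand described by a sensory function $\phi$. The usual target is a centroidal Voronoi partition: each point is served by the nearest robot, and each robot stands at the $\phi$-weighted centroid of its cell. This target exists because any minimizer of the coverage cost provides one [3]. It is sought with Lloyd's algorithm [4] or with gossip algorithms [5].

Wei, McDonald and Srivastava [1] treat the case of unknown $\phi$. Their DSLC algorithm alternates Gaussian process estimation with coverage, and their coverage regret vanishes exactly at centroidal Voronoi partitions. Between estimation and coverage they insert an *information propagation phase*, which gives all robots the same estimate. In this paper, we ask what happens when that phase is omitted. The team then has no common cost to minimize. Does the target of the coverage phase still exist?

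Subsequent regret-based work [6]–[8] continues to compute coverage decisions from a shared model. The closest earlier work with separate estimates is that of Schwager et al. [9]. There, robots converge to their estimated centroids under an adaptation law that keeps changing the estimates. Todescato et al. [10] study peer-to-peer estimation in which the estimates approach the true field. Santos et al. [11] allow several sensory functions but add them into one team cost. These results do not decide existence for arbitrary fixed estimates, and we know of no earlier treatment of that question.

Our tools come from elsewhere. Configuration spaces have been used to prove the existence of convex equipartitions [12], [13], and Euler characteristics to force equilibria in robot navigation [14]. Our counterexample uses the pole placement of linear control [15].

We make three contributions.

1. In every odd dimension, a centroidal configuration exists for any number of robots and any positive continuous estimates (Theorem 3).
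2. In every even-dimensional convex environment, existence fails for two robots with arbitrarily close estimates (Theorem 7). This holds for the distance cost of [1] and for every exponent $p\ne2$. It persists on fine graph discretizations (Corollary 9).
3. For two robots with the quadratic cost, Lloyd's algorithm approaches the set of centroidal configurations in every dimension, whatever the estimates (Theorem 8).

Section II formulates the problem, and Section III describes coverage without information propagation. Section IV contains the analysis. Section V treats graph environments, and Section VI concludes.

## II. Problem Formulation

### A. Environment and Private Estimates

The environment is a convex body $D\subset\mathbb R^d$, meaning a compact convex set with nonempty interior. There are $N$ robots, and robot $i$ holds a continuous estimate $\phi_i:D\to\mathbb R_{>0}$. Fix $p\ge1$. Robot $i$ assesses the cost of covering a convex body $K\subseteq D$ from a point $x$ as

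$$H_i(x,K)=\int_K|q-x|^p\phi_i(q)\,dq .$$

The case $p=1$ is the continuous form of the cost in [1]. The case $p=2$ is the quadratic cost used in [2], [6].

Let $k(y)=|y|^{p-2}y$, with $k(0)=0$. The function $H_i(\cdot,K)$ is convex, is strictly convex on $K$, and has gradient $-p\int_Kk(q-x)\phi_i(q)\,dq$. If $x\notin\operatorname{int}K$, this gradient has a nonzero component normal to a hyperplane separating $x$ from $K$. Hence there is a unique minimizer $c_i(K)$, and it lies in $\operatorname{int}K$. We call it robot $i$'s *centroid* of $K$.

### B. Voronoi Partition and Centroidal Configurations

Let $X$ be the set of configurations $\eta=(\eta_1,\dots,\eta_N)$ of distinct points in $\operatorname{int}D$. The Voronoi cells are

$$V_i(\eta)=\{q\in D:|q-\eta_i|\le|q-\eta_j|\text{ for all }j\}.$$

**Definition 1 (Centroidal Configuration).** A configuration $\eta\in X$ is *centroidal* if $\eta_i=c_i(V_i(\eta))$ for every $i$.

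Equivalently, $\eta$ is a zero of the vector field $F=(F_1,\dots,F_N)$, where

$$F_i(\eta)=\int_{V_i(\eta)}k(q-\eta_i)\,\phi_i(q)\,dq .$$

The field $F$ is continuous on $X$ by dominated convergence.

### C. Performance Evaluation

**Definition 2 (Private Coverage Regret).** For $\eta\in X$ and $V_i=V_i(\eta)$, let

$$R(\eta)=\sum_{i=1}^N\big[H_i(\eta_i,V_i)-H_i(c_i(V_i),V_i)\big].$$

When all estimates equal $\phi$, this is the instantaneous coverage regret of [1] evaluated at a Voronoi partition. It vanishes exactly at centroidal configurations.

## III. Coverage without Information Propagation

In the estimation phase, each robot forms $\phi_i$ by any method. The estimates then remain fixed. In the coverage phase, robots exchange only positions and iterate the *private Lloyd map*

$$L(\eta)=\big(c_1(V_1(\eta)),\dots,c_N(V_N(\eta))\big).$$

The cells have disjoint interiors, so $L$ maps $X$ into $X$. Its fixed points are the centroidal configurations.

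**Remark 1.** The usual existence proof does not apply. Moving a cell boundary transfers territory between robots that value it differently, so $F$ is in general not a gradient. Brouwer's theorem does not apply either, because $X$ is neither compact nor, for $N\ge2$, contractible.

## IV. Analysis of Coverage with Private Estimates

We first control $F$ near collisions and deduce existence in odd dimension. We then perturb a Gaussian sensory function to obtain nonexistence in even dimension. Throughout, $B(y,t)$ is the closed ball with center $y$ and radius $t$.

### A. Nearly Degenerate Configurations

A robot that is close to one face of a wide cell is pushed away from that face.

**Lemma 1 (Repulsion from a nearby face).** For $a\in(0,1)$ and $\Lambda\ge1$, there is $\kappa=\kappa(a,\Lambda,d,p)\in(0,a/4]$ with the following property. Let $K$ be a convex body, let $x\in K$, and let $\phi>0$ satisfy $\sup_K\phi\le\Lambda\inf_K\phi$. Suppose that $B(y,at)\subset K\cap B(x,t)$ for some $y$ and $t>0$. If a unit vector $n$ satisfies $\langle q-x,n\rangle\ge-\kappa t$ on $K$, then

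$$\int_K\langle k(q-x),n\rangle\,\phi(q)\,dq>0 .$$

*Proof.* Normalize so that $x=0$, $t=1$ and $1\le\phi\le\Lambda$. Put $\ell(q)=\langle q,n\rangle$, and let $I_+$ and $I_-$ be the integrals of the positive and negative parts of the integrand. Set $K'=K\setminus B(0,2)$ and $J=\int_{K'}|q|^{p-2}dq$. Then

$$I_-\le\Lambda\big(\omega(\kappa)+\kappa J\big),\qquad \omega(\kappa)=\int_{B(0,2)}|q|^{p-2}\min(\kappa,|q|)\,dq,$$

and $\omega(\kappa)\to0$ as $\kappa\to0$.

Since $y-an\in K$, we have $\ell(y)\ge a-\kappa$. On $B(y,a/2)$, it follows that $a/4\le\ell(q)\le|q|\le1$. Thus $I_+$ is bounded below by a positive constant depending only on $a,d,p$.

For $q\in K'$, the midpoint $q'=(q+y)/2$ lies in $K$ and satisfies $\ell(q')\ge a/4$ and $|q|/4\le|q'|\le|q|$. Changing variables gives

$$I_+\ge2^{-d}4^{-|p-2|}(a/4)J .$$

Together, the two bounds give $I_+\ge c(1+J)$ with $c=c(a,d,p)>0$. This exceeds $I_-$ when $\kappa$ is small enough. ∎

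Define the *clearance* of a configuration by $\delta(\eta)=\min_i\operatorname{dist}(\eta_i,\partial V_i(\eta))$. It is small exactly when two robots are close together or a robot is close to $\partial D$.

**Lemma 2 (A wide cell with a nearby face).** Suppose that $D$ contains a ball of radius $r_0$ and has diameter at most $\Delta$. Set $a=(r_0/\Delta)^d/(2dN)$. If $0<\lambda\le1/2$ and $\delta(\eta)\le\Delta(\lambda/2)^N$, then there are $i$, $y$ and $t>0$ such that

$$B(y,at)\subset V_i\cap B(\eta_i,t),\qquad \operatorname{dist}(\eta_i,\partial V_i)\le\lambda t .$$

*Proof.* Let robot $j$ attain the clearance $\delta$, and put $\rho_m=\delta(2/\lambda)^m$. One of the $N$ shells $\rho_m<|q-\eta_j|\le\rho_{m+1}$, $0\le m<N$, contains no robot. For that shell, set $t=\rho_m/\lambda$, so that $t\le\Delta/2$. Let $S$ be the set of robots within distance $\lambda t$ of $\eta_j$. All other robots are more than $2t$ from $\eta_j$.

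Let $B=B(\eta_j,t/2)$. The cells of the robots in $S$ cover $D\cap B$. By contracting $D$ toward $\eta_j$, we see that $D\cap B$ contains a ball of radius $r_0t/(2\Delta)$. Hence some $i\in S$ satisfies

$$\operatorname{vol}(V_i\cap B)\ge(r_0/\Delta)^d\operatorname{vol}(B)/N .$$

The volume of a convex body is at most its inradius times its surface area. The surface area of $V_i\cap B$ is at most that of $B$, which equals $2d\operatorname{vol}(B)/t$. So $V_i\cap B$ contains a ball of radius $at$. Also $B\subset B(\eta_i,t)$.

Finally, $\operatorname{dist}(\eta_i,\partial V_i)$ equals $\delta\le\lambda t$ if $i=j$, and is at most $|\eta_i-\eta_j|/2\le\lambda t$ otherwise. ∎

### B. Existence in Odd Dimension

We use two classical results.

- *Poincaré–Hopf theorem* [16]. Let $M\subset\mathbb R^n$ be a compact smooth $n$-manifold with boundary. A continuous vector field on $M$ that points outward on $\partial M$ has Brouwer degree $\chi(M)$.
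- *Configuration spaces* [17]. The space of ordered $N$-tuples of distinct points in $\mathbb R^d$ has Euler characteristic
$$\prod_{j=1}^{N-1}\big(1+(-1)^{d-1}j\big).\tag{1}$$
For $d\ge2$, this follows from the Fadell–Neuwirth fibrations, whose fibers are $\mathbb R^d$ with $j$ points removed. For $d=1$, the space has $N!$ contractible components.

**Theorem 3.** Let $d$ be odd and $p\ge1$. For every convex body $D\subset\mathbb R^d$, every $N$, and all positive continuous estimates $\phi_1,\dots,\phi_N$, there is a centroidal configuration.

*Proof.* Choose $\Lambda$ with $\sup\phi_i\le\Lambda\inf\phi_i$ for all $i$. Take $a$ from Lemma 2 and $\kappa$ from Lemma 1. In the first two steps, $D$ is a polytope with $m$ facets, contained in hyperplanes $\Sigma_1,\dots,\Sigma_m$.

**Step 1 (Comparison with a barrier):** On $X$, define

$$W(\eta)=-2\sum_{i<j}\log|\eta_i-\eta_j|-\sum_{i,l}\log\operatorname{dist}(\eta_i,\Sigma_l),\qquad Z=-\nabla W .$$

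The cell $V_i$ is the intersection of $N-1+m$ half-spaces, given by the bisectors and the facets. Let $n_l$ be their inward unit normals, and let $b_l$ be the distances from $\eta_i$ to their boundaries. Differentiation gives $Z_i=\sum_ln_l/b_l$.

Put $\lambda=a\kappa/(4(N+m))$ and $\delta_0=\Delta(\lambda/2)^N$. We claim that no convex combination of $F(\eta)$ and $Z(\eta)$ vanishes when $\delta(\eta)\le\delta_0$.

Take $i,y,t$ from Lemma 2, and set

$$v=\sum_{l:\ b_l\le\kappa t}n_l/b_l .$$

At least one term has $b_l\le\lambda t$. Lemma 1 applies to every term, so $\langle F_i,v\rangle>0$.

Since $B(y,at)\subset V_i$, every term also satisfies $\langle y-\eta_i,n_l\rangle\ge at-b_l\ge at/2$. Pairing $v$ with $y-\eta_i$, whose length is at most $t$, gives

$$|v|\ge\frac{a}{2\lambda t}=\frac{2(N+m)}{\kappa t}.$$

The remaining terms satisfy $|Z_i-v|\le(N+m)/(\kappa t)$. Hence $\langle Z_i,v\rangle>0$, which proves the claim.

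**Step 2 (Degree):** The function $W$ is smooth, is bounded below, and has compact sublevel sets. Choose $C$ larger than its values on the compact set $\{\delta\ge\delta_0\}$. By Step 1, $W$ has no critical point in $\{W\ge C\}$. Therefore $M=\{W\le C\}$ is a compact manifold with boundary, and the normalized gradient flow deformation retracts $X$ onto $M$.

Step 1 also shows that the linear homotopy from $-F$ to $\nabla W$ has no zero on $\partial M$. Since $\nabla W$ points outward there,

$$\deg(-F,\operatorname{int}M,0)=\chi(M)=\chi(X).$$

The interior of $D$ is homeomorphic to $\mathbb R^d$, so $\chi(X)$ is given by (1). For odd $d$, it equals $N!$. Thus $F$ has a zero.

**Step 3 (General convex bodies):** Exhaust $\operatorname{int}D$ by an increasing sequence of polytopes in $D$ that all contain a fixed ball. Each has a centroidal configuration for the restricted estimates, and the constants $a,\kappa,\Delta$ can be chosen to work for all of them.

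Each of these configurations has clearance greater than $\Delta(\kappa/2)^N$. Otherwise, Lemma 2 with $\lambda=\kappa$ would give a cell with a supporting hyperplane within $\kappa t$ of its robot, and Lemma 1 would give $F_i\ne0$. A subsequence therefore converges in $X$. By dominated convergence, its limit is a zero of $F$. ∎

**Remark 2.** On an odd-dimensional polytope, the indices sum to $N!$. If all zeros of $F$ are nondegenerate, there are consequently at least $N!$ of them. For a common sensory function, relabeling the robots explains this number. Here it persists without that symmetry. For even $d$ and $N\ge2$, the product (1) is zero.

### C. Two Robots near a Gaussian Sensory Function

Now let $N=2$, $d\ge2$ and $\gamma(q)=e^{-|q|^2/2}$. For estimates comparable to $\gamma$, Definition 1 also makes sense on $\mathbb R^d$. Write

$$\eta_1=z+w,\qquad\eta_2=z-w,\qquad w=xu,\quad x>0,\quad|u|=1 .$$

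For a function $\phi$, define the following expression, which is linear in $\phi$:

$$\Phi[\phi](z,w)=\int_{\langle y,w\rangle>0}k(y-w)\,\phi(z+y)\,dy .$$

If $\phi_1(q)=\phi(q)$ and $\phi_2(q)=\phi(-q)$, then on $\mathbb R^d$,

$$F_1=\Phi[\phi](z,w),\qquad F_2=-\Phi[\phi](-z,w).\tag{2}$$

**Lemma 4 (Compactness).** Let $D_n$ be closed convex sets containing balls $B(0,r_n)$ with $r_n\to\infty$. The choice $D_n=\mathbb R^d$ is allowed. Suppose that continuous estimates satisfy $\gamma/2\le\phi_{i,n}\le2\gamma$ and converge pointwise to continuous $\phi_i$. Then any sequence of centroidal configurations for $(D_n,\phi_{1,n},\phi_{2,n})$ has a subsequence converging to a centroidal configuration for $(\mathbb R^d,\phi_1,\phi_2)$.

*Proof.* We suppress $n$. Let $q_i$ be the point of $V_i$ nearest to the origin, so that $\langle q-q_i,q_i\rangle\ge0$ on $V_i$.

In polar coordinates about $q_i$, the measure $\gamma\mathbf 1_{V_i}\,dq$ has, along each ray, density $r^{d-1}e^{-r^2/2}$ times a nonincreasing function of $r$. After normalization, its $p$-th moment about $q_i$ is therefore at most the $p$-th absolute moment of a standard Gaussian vector. Replacing $\gamma$ by $\phi_{i,n}$ increases this moment by a factor of at most $4$. Since $\eta_i$ minimizes the $p$-th moment, Minkowski's inequality gives $|\eta_i-q_i|\le C$ with $C=C(d,p)$.

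One cell, say $V_1$, contains the origin. Then $|\eta_1|\le C$. The point $q_2$ lies on the bisector, since otherwise it could be moved toward the origin within $V_2$. Thus $|\eta_1-q_2|=|\eta_2-q_2|\le C$, and $|\eta_2|\le3C$.

Pass to a subsequence along which $z$, $x$ and $u$ converge. By dominated convergence, the equations $F_i=0$ hold in the limit. In particular,

$$\int_{\langle y,u\rangle>0}k(y-xu)\,\phi_1(z+y)\,dy=0 .$$

If $x=0$, the component of this integral along $u$ is positive. Hence $x>0$, and the limiting positions are distinct. ∎

**Lemma 5 (The Gaussian equilibria).** There is $x_0>0$ such that the centroidal configurations for $\phi_1=\phi_2=\gamma$ on $\mathbb R^d$ are exactly those with $z=0$ and $x=x_0$. At these configurations, $\partial_z\Phi[\gamma]$ is negative definite. Moreover, $\Phi[\gamma](0,xu)=E(x)u$ for a $C^1$ function $E$ with $E(x_0)=0$ and $E'(x_0)<0$.

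*Proof.* As a function of $y$, $\gamma(z+y)$ is a positive multiple of $\gamma(y)e^{-\langle z,y-w\rangle}$. By (2), a centroidal configuration therefore satisfies

$$\int_{\langle y,w\rangle>0}|y-w|^{p-2}\,\langle z,y-w\rangle\,\sinh\langle z,y-w\rangle\,\gamma(y)\,dy=0 .$$

The integrand is positive almost everywhere unless $z=0$. With $z=0$, the point $w$ must be the centroid of the half-space $\{\langle y,u\rangle\ge0\}$. By symmetry and uniqueness, that centroid is $x_0u$ for a constant $x_0>0$. Conversely, these configurations are centroidal.

Using $\nabla\gamma(y)=-y\gamma(y)$ and $\Phi[\gamma](0,w)=0$, we obtain

$$\partial_z\Phi[\gamma](0,w)=-\int_{\langle y,w\rangle>0}|y-w|^{p-2}(y-w)(y-w)^{\mathsf T}\gamma(y)\,dy ,$$

which is negative definite.

The form $E(x)u$ follows from symmetry. Since $|y|^{p-2}$ is locally integrable for $d\ge2$, the function $E$ is $C^1$, and

$$E'(x)=-\int_{\langle y,u\rangle>0}|y-xu|^{p-2}\Big(1+(p-2)\frac{\langle y-xu,u\rangle^2}{|y-xu|^2}\Big)\gamma(y)\,dy<0 .\qquad∎$$

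The Gaussian thus has a sphere of equilibria, parametrized by $u$. We next construct perturbations that act on this sphere. Write $q=r\theta$ with $|\theta|=1$, and let $P=I-uu^{\mathsf T}$.

**Lemma 6 (Radial profiles).** For each $g\in C_c^\infty((0,x_0/2))$, there are smooth functions $\nu_g,\tau_g,\sigma_g$ of $x$ near $x_0$ such that

$$\Phi[g(r)\langle\beta,\theta\rangle](0,xu)=\nu_g(x)\langle\beta,u\rangle u+\tau_g(x)P\beta ,$$

$$P\,\Phi[g(r)\langle A\theta,\theta\rangle](0,xu)=\sigma_g(x)PAu$$

for all vectors $\beta$, symmetric matrices $A$, and unit vectors $u$. Some profile has $\sigma_g(x_0)=1$. If $p\ne2$, the linear map

$$g\mapsto\big(\nu_g(x_0),\tau_g(x_0),\tau_g'(x_0)\big)$$

is onto $\mathbb R^3$.

*Proof.* Choose coordinates with $u=e_1$. Let $S_+$ be the hemisphere $\theta_1>0$, and put $\Omega=|r\theta-xu|^{p-2}$. The factor $\Omega$ depends on $\theta$ only through $\theta_1$, and is smooth for $r\le x_0/2$ and $x$ near $x_0$.

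Averaging over the orthogonal maps that fix $u$ gives both formulas. The functions $\nu_g,\tau_g,\sigma_g$ are the integrals against $g(r)r^{d-1}dr$ of the respective kernels

$$\nu=\int_{S_+}\Omega\,(r\theta_1-x)\theta_1\,d\theta,\qquad \tau=\int_{S_+}\Omega\,r\theta_2^2\,d\theta,\qquad \sigma=2\int_{S_+}\Omega\,r\theta_1\theta_2^2\,d\theta .$$

For the second formula, note that the part of $\langle A\theta,\theta\rangle$ that is odd in $P\theta$ is $2\theta_1\langle PAu,P\theta\rangle$. Since $\sigma>0$, a suitable nonnegative profile has $\sigma_g(x_0)=1$.

For surjectivity, it suffices to show that $\nu,\tau,\partial_x\tau$ at $x=x_0$ are linearly independent functions of $r\in(0,x_0/2)$. Set $J_1=\int_{S_+}\theta_2^2\,d\theta$ and $J_2=\int_{S_+}\theta_1\theta_2^2\,d\theta$, both positive. At $r=0$, we have $\nu\ne0$. Expansion at $r=0$ also gives

$$\tau=J_1x^{p-2}r-(p-2)J_2x^{p-3}r^2+O(r^3),$$

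$$\partial_x\tau=(p-2)J_1x^{p-3}r-(p-2)(p-3)J_2x^{p-4}r^2+O(r^3).$$

The determinant of the four displayed coefficients is $(p-2)J_1J_2x^{2p-6}$. It is nonzero for $p\ne2$. ∎

### D. Nonexistence in Even Dimension

**Theorem 7.** Let $d$ be even, let $p\ge1$ with $p\ne2$, and let $D\subset\mathbb R^d$ be a convex body. For every $\zeta>0$, there are smooth positive estimates $\phi_1,\phi_2$ with $|\phi_1/\phi_2-1|\le\zeta$ for which two robots have no centroidal configuration. Moreover, $\inf_{\eta\in X}R(\eta)>0$.

*Proof.* The construction forces the direction between the robots to be an eigenvector of a matrix that has no real eigenvalue.

**Step 1 (Pole placement):** Let $A=\operatorname{diag}(1,\dots,d)$ and $\beta=(1,\dots,1)^{\mathsf T}$, and define $\alpha\in\mathbb R^d$ by

$$\alpha_j=-\frac{j^d+1}{\prod_{i\ne j}(j-i)} .$$

Then

$$\det(sI-A-\beta\alpha^{\mathsf T})=\prod_i(s-i)-\sum_j\alpha_j\prod_{i\ne j}(s-i)=s^d+1 .$$

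The last equality holds because both sides are monic of degree $d$ and agree at $s=1,\dots,d$. Since $d$ is even, $A+\beta\alpha^{\mathsf T}$ has no real eigenvalue.

**Step 2 (The estimates):** By Lemma 6, choose profiles $g,h,f$ whose values at $x_0$ are

$$(\nu_g,\tau_g,\tau_g')=(-E'(x_0),0,0),\qquad(\nu_h,\tau_h,\tau_h')=(0,0,1),\qquad\sigma_f=1 .$$

Define

$$\phi^\varepsilon(r\theta)=\gamma(r\theta)+\varepsilon g(r)\langle\alpha,\theta\rangle+\varepsilon h(r)\langle\beta,\theta\rangle+\varepsilon^2f(r)\langle A\theta,\theta\rangle .$$

Give robot 1 the estimate $\phi^\varepsilon(q)$ and robot 2 the estimate $\phi^\varepsilon(-q)$. The perturbation is smooth and compactly supported. For small $\varepsilon$, both estimates therefore lie between $\gamma/2$ and $2\gamma$, and their ratio is within $\zeta$ of $1$.

**Step 3 (No centroidal configuration in $\mathbb R^d$):** Suppose that centroidal configurations $(z_n,x_n,u_n)$ exist along a sequence $\varepsilon_n\downarrow0$. By Lemmas 4 and 5, we may assume that $z_n\to0$, $x_n\to x_0$ and $u_n\to u$. Put $w_n=x_nu_n$.

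The matrix $\partial_z\Phi[\phi^\varepsilon](z,w)$ is jointly continuous in $(\varepsilon,z,w)$. By Lemma 5, for large $n$ its symmetric part is negative definite at $\varepsilon=\varepsilon_n$, $w=w_n$ and every $z$ on the segment $[-z_n,z_n]$. If $z_n\ne0$, this gives

$$\big\langle z_n,\ \Phi[\phi^{\varepsilon_n}](z_n,w_n)-\Phi[\phi^{\varepsilon_n}](-z_n,w_n)\big\rangle<0 .$$

Both values of $\Phi$ vanish by (2). Hence $z_n=0$ for large $n$.

The component of $\Phi[\phi^{\varepsilon_n}](0,w_n)=0$ along $u_n$ is

$$E(x_n)+\varepsilon_n\nu_g(x_n)\langle\alpha,u_n\rangle+\varepsilon_n\nu_h(x_n)\langle\beta,u_n\rangle=O(\varepsilon_n^2).$$

We have $E(x_n)=(E'(x_0)+o(1))(x_n-x_0)$. The choice of profiles thus gives

$$\frac{x_n-x_0}{\varepsilon_n}\to\langle\alpha,u\rangle .\tag{3}$$

The component orthogonal to $u_n$, divided by $\varepsilon_n^2$, is

$$(I-u_nu_n^{\mathsf T})\Big[\frac{\tau_g(x_n)}{\varepsilon_n}\alpha+\frac{\tau_h(x_n)}{\varepsilon_n}\beta+\sigma_f(x_n)Au_n\Big]=0 .$$

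By (3), the three scalar coefficients tend to $0$, $\langle\alpha,u\rangle$ and $1$. In the limit,

$$(I-uu^{\mathsf T})(A+\beta\alpha^{\mathsf T})u=0 .$$

So $u$ is a real eigenvector, contrary to Step 1. There is therefore no centroidal configuration in $\mathbb R^d$ for any sufficiently small $\varepsilon>0$.

**Step 4 (Restriction to $D$):** Fix such an $\varepsilon$, and translate so that $0\in\operatorname{int}D$. By Lemma 4, the dilated body $nD$ has no centroidal configuration for large $n$. Centroids commute with dilation, so the estimates $\phi_1(q)=\phi^\varepsilon(nq)$ and $\phi_2(q)=\phi^\varepsilon(-nq)$ have none on $D$.

**Step 5 (Regret):** Take any sequence in $X$. Pass to a subsequence along which the positions converge to $\eta_1,\eta_2\in D$ and the directions converge to $u$. The limiting positions may coincide. Let $z$ be their midpoint, and let

$$K_1=\{q\in D:\langle q-z,u\rangle\ge0\},\qquad K_2=\{q\in D:\langle q-z,u\rangle\le0\}.$$

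We claim that

$$\text{for some }i,\quad\operatorname{int}K_i\ne\emptyset\ \text{ and }\ \eta_i\ne c_i(K_i).\tag{4}$$

Suppose not. At least one of the sets, say $K_1$, has nonempty interior, so $\eta_1=c_1(K_1)\in\operatorname{int}D$. Then $z\in\operatorname{int}D$, and both sets have nonempty interior. It follows that $\eta_i=c_i(K_i)\in\operatorname{int}K_i$ for both robots. The positions are thus distinct and centroidal, contrary to Step 4.

For the index $i$ in (4), the lower limit of $R$ along the subsequence is at least

$$H_i(\eta_i,K_i)-H_i(c_i(K_i),K_i)>0 .$$

Hence $R$ cannot tend to zero along any sequence. ∎

Theorems 3 and 7 give the parity law: **for $p\ne2$, a convex body in $\mathbb R^d$ has a centroidal configuration for every team and all private estimates if and only if $d$ is odd.**

**Remark 3.** The costs $H_i(\cdot,K)$ are Lipschitz on $D$, uniformly in $K$, so $R(\eta)\le C|L(\eta)-\eta|$. In Theorem 7, the steps of the private Lloyd algorithm are therefore bounded below from every starting point, and its cumulative private regret is linear in time. These lower bounds depend on the estimates and are small when the estimates are close.

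### E. Two Robots with the Quadratic Cost

The exclusion of $p=2$ from Theorem 7 is necessary.

**Theorem 8.** Let $p=2$ and $N=2$. In every dimension and for all positive continuous estimates, a centroidal configuration exists. From every $\eta\in X$, the iterates $L^n(\eta)$ approach the set of centroidal configurations.

*Proof.* For an affine function $\ell$ with unit gradient, let $\ell_\pm=\max(\pm\ell,0)$ and define

$$\Pi(\ell)=\Big(\int_D\ell_+\phi_1\Big)\Big(\int_D\ell_-\phi_2\Big).$$

Let $\ell$ be the signed distance to the bisector of $\eta$, positive at $\eta_1$. Let $\ell'$ be the corresponding function for $L(\eta)=(c_1,c_2)$. Put $m_i=\int_{V_i}\phi_i$. Since $p=2$, the point $c_i$ is the center of mass of $\phi_i$ on $V_i$. Hence

$$\int_D\ell'_+\phi_1\ge\int_{V_1}\ell'\phi_1=m_1\ell'(c_1)=\tfrac12m_1|c_1-c_2| ,$$

and similarly for robot 2. The arithmetic–geometric mean inequality now gives

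$$\Pi(\ell)=m_1m_2\,\ell(c_1)\big(-\ell(c_2)\big)\le\tfrac14m_1m_2\big(\ell(c_1)-\ell(c_2)\big)^2\le\tfrac14m_1m_2|c_1-c_2|^2\le\Pi(\ell').$$

If $\Pi(\ell')=\Pi(\ell)$, then $\ell(c_1)=-\ell(c_2)=|c_1-c_2|/2$, which forces $\ell'=\ell$.

The centroids and $\ell'$ depend only on $\ell$, and do so continuously on $\{\Pi>0\}$. The iterates remain in a compact positive superlevel set of $\Pi$, and their values of $\Pi$ converge. Every limit point $\ell$ therefore satisfies $\Pi(\ell')=\Pi(\ell)$, and so $\ell'=\ell$. Its two centroids form a centroidal configuration. ∎

**Remark 4.** The function $\Pi$ has the form of a Nash bargaining product [18]. When $\phi_1=\phi_2$, the intermediate quantity $m_1m_2|c_1-c_2|^2$ is proportional to the between-class variance used by Otsu [19].

## V. Consequences for Graph Environments

We now return to the graph model of [1], with $p=1$. For a mesh size $s>0$, let $G_s$ be the complete graph on $D\cap s\mathbb Z^d$ with Euclidean edge lengths. Distances in every induced subgraph are then Euclidean.

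Robot $i$ gives a vertex $v$ the weight $s^d\phi_i(v)$. Its centroid of a cell is a vertex of that cell minimizing its weighted sum of distances. For distinct robot positions and a Voronoi partition with arbitrary tie-breaking, let $R_s$ be the resulting discrete version of Definition 2.

**Corollary 9.**

(i) If $d$ is odd, then $\min R_s\to0$ as $s\to0$, for every team and all positive continuous estimates.

(ii) If $d$ is even, then for the estimates of Theorem 7 there is $c>0$ such that $\min R_s\ge c$ for all small $s$. In particular, $G_s$ has no centroidal Voronoi partition for these two robots.

*Proof.* The lattice cubes that meet $\partial D$, or that meet a given hyperplane within $D$, have total volume $O(s)$, uniformly in the hyperplane. Thus, whenever the bisectors converge as $s\to0$, the discrete cell costs converge to the continuous costs, uniformly in the robot's position and regardless of ties.

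For (i), round the configuration of Theorem 3 to the lattice. Each robot's cost converges to the minimum cost for its limiting cell, so $R_s\to0$.

For (ii), take any sequence of configurations and Voronoi partitions with $s\to0$. Extract a subsequence as in Step 5 of Theorem 7, and choose $i$ by (4). The point $c_i(K_i)$ is interior to $K_i$, so a nearest lattice point eventually belongs to robot $i$'s cell. Comparing with that vertex gives

$$\liminf R_s\ge H_i(\eta_i,K_i)-H_i(c_i(K_i),K_i)>0 .\qquad∎$$

**Remark 5.** Fix a graph as in (ii). It has finitely many configurations and partitions, and each is centroidal for a closed set of estimates. The pairs of positive estimates with no centroidal Voronoi partition therefore form a nonempty open set.

Suppose that each robot computes a Gaussian posterior mean from its own independent noisy samples, using a nondegenerate prior and at least one sample of every vertex. Given the true field, the two posterior means have a joint Gaussian law with full support. So, for any fixed finite sample counts, the target of the coverage phase fails to exist with positive probability. The information propagation phase of DSLC removes this possibility.

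## VI. Conclusions

We asked whether a coverage team needs a common estimate in order to have a centroidal Voronoi partition. For the distance cost on a convex body, no agreement is needed in odd dimension. In even dimension, including the plane, an arbitrarily small disagreement between two robots can remove every centroidal configuration. Two robots with the quadratic cost are an exception, because their Lloyd iteration has a Lyapunov function.

Several questions remain. Theorem 3 establishes existence, and we have not shown that any local algorithm finds the configuration. Our counterexamples have two robots, and we have not determined whether existence can fail in even dimension for each fixed $N\ge3$. In particular, the quadratic cost with three or more robots in the plane is open.
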